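# ESTIMATING ADDITIVE COMPONENTS WHEN ADDITIVITY FAILS ON AN UNKNOWN SET: THE PRICE OF ROBUSTNESS

Claude

*Autonomous unpublished manuscript*

We find the pointwise minimax rate for an additive component of an $r$-smooth mean regression on $[0,1]^d$ when additivity may fail on an unknown fraction $\alpha\le\bar\alpha<\frac12$ of the values of the other covariates. The errors have bounded variance, the design density is bounded above and below, and either that density is known or $r>(d-1)/2$. Up to constants, the rate is $n^{-r/(2r+1)}+\alpha(\log n/n)^{r/(2r+d)}/\log n$. Every fixed $\alpha>0$ therefore restores the curse of dimensionality. Limiting how finely the exceptions are scattered produces fractional dimensions between 1 and $d$. The same method gives the exact rate, logarithm included, for the $L_q$ norm of a regression function over a Hölder ball when $q\ge1$ is not an even integer.

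## 1. INTRODUCTION

Additive regression models are popular because their components can be estimated at the one-dimensional rate, however many covariates there are. This was established by Stone (1985). It has since been refined to cover sharp constants (Horowitz, Klemelä, and Mammen, 2006), complex nuisance components (Wahl, 2014), and unknown dependent designs (Ferrere, Gamboa, and Loubes, 2026). These results take the additive structure to be exact. In applications it is easier to believe that a covariate has a common effect on most of the population than on all of it.

The integration method of Linton and Nielsen (1995) estimates a component by averaging an unrestricted pilot estimator over the other covariates. Linton (2001) proposed a robust version that takes an $L_q$ median instead. He obtained the one-dimensional rate for $q>\frac32$, fractional rates for smaller $q>1$, and the two-dimensional rate for the ordinary median. This raises the question of how much accuracy *any* procedure must give up in exchange for robustness.

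We answer this question for robustness to failures of additivity. Write $x=(t,z)$, with $t$ scalar, and let

$$m(t,z)=m_1(t)+g(z)+\gamma(t,z),\qquad m_1(0)=0,\quad\gamma(0,z)=0. \tag{1}$$

Suppose that, for each $t$, the interaction $\gamma(t,\cdot)$ vanishes outside an unknown set of measure at most $\alpha<\frac12$.¹ Then

$$m_1(t)=\operatorname{median}\{m(t,Z)-m(0,Z)\}$$

for uniformly distributed $Z$. Averaging is generally inconsistent here, but medianing identifies the component exactly. The same idea underlies median polish for two-way tables (Tukey, 1977; Terbeck and Davies, 1998) and the majority rule for invalid instruments (Kang, Zhang, Cai, and Small, 2016). The level set at the median now has positive measure, a case excluded by the regularity conditions of Linton (2001) and of Chen and Gao (2026).

Our main result is that, under Assumption A below and for $\alpha$ bounded away from $\frac12$, the minimax rate for $m_1$ at a point is

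$$n^{-r/(2r+1)}+\frac{\alpha}{\log n}\Big(\frac{\log n}{n}\Big)^{r/(2r+d)}. \tag{2}$$

Thus additivity on 99 percent of the covariate space improves on the $d$-dimensional rate only by a power of $\log n$. We also find the rate when the exceptions occupy at most $\alpha N$ out of $N$ equal cells. As $N$ grows, it passes from the one-dimensional rate to (2) through all the intermediate fractional dimensions.

The closest earlier work concerns a Gaussian sequence in which most of the means share an unknown value. Cai and Jin (2010) and Kotekal and Gao (2024) estimate that value from the empirical characteristic function. Carpentier, Delattre, Roquain, and Verzelen (2021) treat one-sided departures. We borrow the use of the characteristic function. In regression, however, there is also smoothing bias, and balancing it against the sequence-model error suggests the rate $(n\log n)^{-r/(2r+d)}$ for fixed $\alpha$. That is slower than (2).

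We therefore use a bandwidth whose bias is too large by a factor of $\log n$, and we remove the bias inside the nonlinear functional by an expansion over resolution levels. Taylor expansions with independent copies of a pilot go back at least to Nemirovski (2000). Truncations across resolution levels were used for expansions of fixed degree by Kerkyacharian and Picard (1996) and Robins, Li, Tchetgen, and van der Vaart (2008). Here the degree grows like $\log n$. Our lower bounds use moment matching, as in Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011).

The expansion also settles a question about the $L_q$ norm itself. For a Hölder ball in univariate white noise, Lepski et al. (1999) estimated the $L_1$ norm at rate $(n\log n)^{-r/(2r+1)}$. Their lower bounds, for $q$ not an even integer, are smaller by powers of $\log n$. Han, Jiao, and Mukherjee (2020) showed that $(n\log n)^{-r/(2r+1)}$ is exact for these $q$ over Besov balls with a finite integrability index. We show that over Hölder balls the exact rate is faster by the factor $(\log n)^{1/(2r+1)}$. We know of no earlier determination of this rate.

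## 2. ESTIMATION

We observe $n$ independent copies of $(X,Y)$, where $Y=m(X)+\varepsilon$ and $X$ has density $f$ on $[0,1]^d$. Let $p=d-1\ge1$ and fix $x_1\in(0,1]$. The parameter of interest is $\theta=m_1(x_1)$ in (1). The constants $r>0$ and $B\ge1$ of Assumption A are treated as known.

The exceptions to additivity are described by a pair $(\alpha,N)$, where $N$ is a power of $2^p$ or is infinite.

- If $N$ is finite, divide $[0,1]^p$ into $N$ equal cubes. We require a collection of at most $\alpha N$ cubes outside which $\gamma(t,\cdot)=0$ for all $t$.
- If $N=\infty$, we require only that $\{z:\gamma(t,z)\ne0\}$ have Lebesgue measure at most $\alpha$ for each $t$.

These restrictions become weaker as $N$ increases.

Let $N_n$ be the largest power of $2^p$ not exceeding $(n/\log n)^{p/(2r+d)}$, and put

$$M=\min(N,N_n),\qquad L=\log(2M),\qquad\rho=M^{-1/p}.$$

The $M$ cubes of side $\rho$ in $[0,1]^p$ will be called cells. Let $h$ be the largest power of $\frac12$ not exceeding $(ML/n)^{1/(2r+1)}$. Then $h=O(\rho)$, and $h\asymp\rho$ when $M=N_n$. For small constants $\kappa,\kappa'\in(0,1)$, set

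$$A=h^r,\qquad J=\lceil16L\rceil,\qquad K=\lceil\kappa L\rceil,\qquad\Omega=\kappa'K/A. \tag{3}$$

In Steps 1–3, polynomials have degree less than $r$ in each variable.

**Step 1: Pilots.** From a subsample whose size is Poisson with mean $n'$, we form an undersmoothed estimator $W$ of $m$. If $f$ is known, $W$ is the signed measure $(n')^{-1}\sum_iY_i\delta_{X_i}/f(X_i)$.

If $f$ is unknown, $W$ is the least squares polynomial fit on each dyadic cube of side $\ell$, where $\ell^d\asymp(\log n)^3/n$. Let $\phi$ be an orthonormal basis of the polynomials on such a cube, extended by zero. We set the fit to zero on that cube unless the eigenvalues of $G=(n')^{-1}\sum_i\phi(X_i)\phi(X_i)^\top$ lie in $[1/(2B),2B]$.

Compute one pilot $W^*$ from the first half of the data, with $n'=n/4$. Compute $W_0,\dots,W_{3J}$ from disjoint parts of the second half, with $n'=n/(12J+4)$. If the data run out, which is exponentially unlikely, report zero.

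**Step 2: Smoothing and integration.** Let $P_j$ be the following tensor product of Lebesgue projections. In $t$, it projects onto piecewise polynomials on intervals of length $2^{-j}h$. In $z$, it averages over cells if $N\le N_n$, and it projects onto piecewise polynomials on cubes of side $2^{-j}\rho$ if $N>N_n$. Define

$$T_ju(z)=P_ju(x_1,z)-P_ju(0,z),\qquad V_{jl}(z)=T_jW_l(z)-\int T_jW_0\,dz.$$

Let $T^*$ be $T_0$ with $h$ replaced by a dyadic number of order $n^{-1/(2r+1)}$. Then $\hat\mu=\int T^*W^*dz$ is an ordinary integration estimator, and it does not depend on $N$. It estimates $\theta-\tau$, where

$$\tau=-\int\gamma(x_1,z)\,dz.$$

It remains to estimate $\tau$. Let $\Gamma$ be the function $\gamma(x_1,\cdot)$ if $N>N_n$, and its cellwise average otherwise. The $V_{jl}$ estimate $H=\tau+\Gamma$, which equals $\tau$ outside a set of measure at most $\alpha$.

**Step 3: Medianing.** On each cell, expand $V_{0l}$, $2J<l\le3J$, in an orthonormal polynomial basis and take the median of each coefficient. Call the resulting function $\tilde v$. Let $\tilde\tau$ be a median of $\tilde v(Z)$ for uniform $Z$.

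**Step 4: Bias correction.** Put $D_{0l}=V_{0l}-\tilde v$ and $D_{jl}=V_{jl}-V_{j-1,l}$ for $j\ge1$. For a smooth function $\Psi$, we estimate $\Psi(H(z))$ by

$$\hat\Psi(z)=\sum_{k=0}^{J}\sum_{k'=0}^{K}\frac{\Psi^{(k+k')}(\tilde v)}{k!\,k'!}\prod_{l=1}^{k}D_{0l}\sum_{\substack{j_1,\dots,j_{k'}\ge1\\ j_1+\dots+j_{k'}\le K}}\ \prod_{l=1}^{k'}D_{j_l,J+l}. \tag{4}$$

All functions are evaluated at $z$, and the inner sum is one when $k'=0$. Increments at fine levels are small but noisy. The restriction $j_1+\dots+j_{k'}\le K$ keeps high powers of the coarse increments and only low powers of the fine ones.

**Step 5: Reading the phase.** Let $\hat\varphi(\omega)=\int\hat\Psi\,dz$ for $\Psi(y)=e^{i\omega y}$. For $0\le k\le K^2$, put $\omega_k=k\Omega/K^2$ and $\zeta_k=\hat\varphi(\omega_k)e^{-i\omega_k\tilde\tau}$. Our estimator is

$$\hat\theta_N=\hat\mu+\hat\tau,\qquad\hat\tau=\tilde\tau+\frac1\Omega\sum_{k=1}^{K^2}\operatorname{Arg}(\zeta_k\bar\zeta_{k-1}), \tag{5}$$

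where $\operatorname{Arg}$ takes values in $(-\pi,\pi]$ and $\operatorname{Arg}0=0$. The estimator does not use $\alpha$.

## 3. ASYMPTOTICS

Let $\mathcal H$ denote the Hölder ball of order $r$ and radius $B$. Its members have derivatives up to order $\lceil r\rceil-1$ bounded by $B$. Those of the highest order are Hölder continuous with exponent $r-\lceil r\rceil+1$ and constant $B$.

### 3.1. The Additive Component

**Assumption A.**

(a) The observations are i.i.d., and $1/B\le f\le B$ on $[0,1]^d$.

(b) $E(\varepsilon|X)=0$ and $E(\varepsilon^2|X)\le B$.

(c) Equation (1) holds with $m_1,g,\gamma\in\mathcal H$, and $\gamma$ satisfies the $(\alpha,N)$ restriction of Section 2.

(d) Either $f$ is known or $r>(d-1)/2$.

No smoothness is required of the design density or of the conditional variance. Let $\mathcal P(\alpha,N)$ be the set of distributions satisfying (a)–(c), and define

$$R_n(\alpha,N)=n^{-r/(2r+1)}+\frac{\alpha}{\log(2M)}\Big\{\frac{M\log(2M)}{n}\Big\}^{r/(2r+1)},\qquad M=\min(N,N_n).$$

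**THEOREM 1.** *Suppose that A(d) holds, and fix $\bar\alpha<\frac12$. Choose $\kappa$ and then $\kappa'$ sufficiently small. For each $\delta>0$ there are $C$ and $n_0$ such that, for all $n\ge n_0$, all $N$, and all $\alpha\in[0,\bar\alpha]$,*

$$\sup_{\mathcal P(\alpha,N)}\Pr\{|\hat\theta_N-\theta|>CR_n(\alpha,N)\}\le\delta. \tag{6}$$

**THEOREM 2.** *There are $c>0$ and $n_0$ such that, for all $n\ge n_0$, all $N$, all $\alpha\in[0,\frac12)$, and every estimator $\hat\theta$,*

$$\sup_{\mathcal P(\alpha,N)}\Pr\{|\hat\theta-\theta|\ge cR_n(\alpha,N)\}\ge\tfrac14.$$

*This remains true if it is known that $X$ is uniform, that the errors are standard normal and independent of $X$, and that $g=0$.*

Under Assumption A, and for $\alpha\le\bar\alpha$, the minimax rate is therefore $R_n(\alpha,N)$. There are three cases.

*Unrestricted exceptions.* For $N\ge N_n$ the rate is (2). The one-dimensional rate is attainable if and only if

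$$\alpha=O\big(n^{-r(d-1)/\{(2r+1)(2r+d)\}}(\log n)^{(r+d)/(2r+d)}\big).$$

For example, with $r=2$ and $d=3$, any fixed $\alpha>0$ changes the rate from $n^{-2/5}$ to $n^{-2/7}(\log n)^{-5/7}$.

*Intermediate scales.* Let $\alpha>0$ be fixed and $N\asymp n^b$, with $0<b<(d-1)/(2r+d)$. Apart from the logarithm, the rate is that of a regression in $(1+2rb)/(1-b)$ dimensions. This number ranges over $(1,d)$. By Theorem 2, these fractional rates bind every estimator.

*Coarse exceptions.* For bounded $N$, robustness has no cost in rate. This covers any interaction that vanishes for $z$ outside a fixed closed set of measure less than $\alpha$.

The proof also shows that the uncorrected median estimator $\hat\mu+\tilde\tau$ has error $O_p(A)$. For fixed $\alpha>0$, medianing is thus optimal to within the factor $\log(2M)$, and Steps 4 and 5 remove that factor. If $\alpha$ is given, the method of Lepski (1990) makes it unnecessary to know $N$.

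**COROLLARY 1.** *Under the conditions of Theorem 1, for each given $\alpha\le\bar\alpha$ and $\delta>0$ there is a single estimator that satisfies (6) for every $N$, with a larger constant $C$.*

### 3.2. The Partial $L_q$ Norm

We now drop the structure (1) and consider the norms

$$\Big(\int|m(x)|^qdx\Big)^{1/q}\quad(d\ge1),\qquad\Big(\int|m(x_1,z)|^qdz\Big)^{1/q}\quad(d\ge2). \tag{7}$$

The second is the partial norm on which the criterion of Linton (2001) is based.

**THEOREM 3.** *Let $r>0$, and suppose that $q\ge1$ is not an even integer. Over the distributions satisfying A(a), A(b), and $m\in\mathcal H$, with $f$ known or unknown, the minimax rate for either norm in (7) is*

$$\frac1{\log n}\Big(\frac{\log n}{n}\Big)^{r/(2r+d)},$$

*in the sense of the probability bounds in Theorems 1 and 2. The same rate holds in Gaussian white noise with noise level $n^{-1/2}$.*

## 4. CONCLUSION

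Medianing identifies an additive component when additivity holds only for a majority. The cost of this robustness depends on how finely the exceptions may be scattered. For coarse exceptions there is no loss of rate. For unrestricted exceptions of fixed measure, no estimator retains more than a logarithmic part of the dimension reduction.

Theorem 1 does not cover conditional median restrictions on the errors, fractions $\alpha$ tending to $\frac12$, or an unknown design with $r\le(d-1)/2$. We have shown adaptation to $\alpha$ and to $N$ separately, but not jointly. The estimator was designed to establish the rate, and we have not studied its finite-sample performance.

## NOTE

1. The normalization $\gamma(0,z)=0$ costs little. Suppose that $m$ differs from an additive function by a smooth $\gamma_0$ whose slices are supported on sets of measure at most $\alpha/2$. Absorbing $\gamma_0(0,z)$ into $g$ gives (1), with a larger $B$. If the exceptional set does not depend on $t$, its measure need not be halved. Theorem 1 does not require $g$ to be additive.

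## APPENDIX

Write $\beta=r/(2r+1)$ and take $n$ large. The constants $c,C$ may change from line to line, but they never depend on $n$, $N$, $\alpha$, or the distribution. We analyze the Poisson subsamples as though the data could not run out. This changes probabilities by $O(e^{-cn})$.

**LEMMA 1.** *Suppose that A(a) and A(b) hold, that $m$ lies in a fixed Hölder ball of order $r$, and that $cn/\log n\le n'\le n$. Then the mean $\bar m$ of the pilot $W$ satisfies $\|\bar m-m\|_\infty\le b_n$, where $b_n=0$ for known $f$ and $b_n=C\ell^r$ otherwise. For bounded $u$,*

$$\operatorname{var}\int u\,dW\le C\|u\|_2^2/n'.$$

*The restrictions of $W$ to disjoint dyadic boxes with sides at least $\ell$ are independent.*

**Proof.** Independence follows from Poisson sampling. For known $f$, the mean of $\int u\,dW$ is $\int um$ and its variance is $E\{u^2(X)Y^2/f^2(X)\}/n'$.

For unknown $f$, consider a cube $Q$ of side $\ell$. The eigenvalues of $EG$ lie in $[1/B,B]$, and $|\phi|^2\le C\ell^{-d}$. Apply Bernstein's inequality to each entry of $G$. The fit is discarded with probability at most $C\exp(-cn'\ell^d)\le C\exp(-c\log^2n)$.

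If the fit is kept, $Q$ contains at most $2Bn'\ell^d$ observations, because the constants lie in the span of $\phi$. Least squares reproduces the Taylor polynomial of $m$, so the bias given the covariates is at most $C\ell^r$ throughout $Q$. The conditional covariance of the coefficients is at most $BG^{-1}/n'$. Hence $|\bar m-m|\le C\ell^r$, and

$$E\int_Q(W-m)^2\le C/n'+C\ell^{d+2r}\le C/n'.$$

The variance bound follows from independence across cubes and the Cauchy–Schwarz inequality within each. ■

The next lemma is the main step in both upper bounds.

**LEMMA 2.** *Fix $z$ and treat $\tilde v$ as nonrandom. Suppose that the vectors $(V_{0l},\dots,V_{Kl})$, $1\le l\le2J$, are independent with common mean $(v_0,\dots,v_K)$. Suppose also that, for $0\le j\le K$,*

$$|\tilde v-H|\le C_1A,\qquad|v_j-H|\le C_1A2^{-rj},\qquad\operatorname{var}V_{jl}\le C_1A^22^{dj}. \tag{A.1}$$

*Let $|\Psi^{(k)}(y)|\le\Omega^kw(y)$ for all real $y$ and all $k\ge1$, with $w$ continuous. Put*

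$$\lambda=\Omega A,\qquad s=A^{-1}\sum_{j=0}^K2^{rj/2}|v_j-H|.$$

*Then, for a constant $C_2$ depending only on $C_1,r,d$,*

$$|E\hat\Psi-\Psi(H)|\le w(\tilde v)e^{C_2\lambda}\big(2^{-rK/2}s+e^{-J}\big),\qquad(\operatorname{var}\hat\Psi)^{1/2}\le w(\tilde v)e^{C_2\lambda}2^{dK}.$$

**Proof.** Let $e_0=v_0-\tilde v$, let $e_j=v_j-v_{j-1}$ for $1\le j\le K$, and let $e_{K+1}=H-v_K$. By (A.1),

$$|e_0|\le CA,\qquad\sigma:=\sum_{j=1}^{K+1}2^{rj/2}|e_j|\le CAs\le CA.$$

The bound on the derivatives gives the absolutely convergent expansion

$$\Psi(H)=\sum_{k,k'\ge0}\frac{\Psi^{(k+k')}(\tilde v)}{k!\,k'!}\,e_0^k\sum_{1\le j_1,\dots,j_{k'}\le K+1}e_{j_1}\cdots e_{j_{k'}}.$$

The factors of each product in (4) are independent. Therefore $E\hat\Psi$ consists exactly of the terms with $k\le J$ and $\sum_lj_l\le K$.

When $\sum_lj_l>K$, we have $1\le2^{-rK/2}\prod_l2^{rj_l/2}$. These terms have total absolute value at most

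$$w(\tilde v)\,e^{\Omega|e_0|}\,2^{-rK/2}(e^{\Omega\sigma}-1)\le w(\tilde v)e^{C\lambda}2^{-rK/2}s.$$

When $k>J$, we have $1\le e^{k-J}$. These terms contribute at most $w(\tilde v)e^{-J}\exp(e\Omega|e_0|+\Omega\sigma)$. This proves the bias bound.

For the variance, the term with $k=k'=0$ is nonrandom. Each $D_{jl}$ has root mean square at most $CA2^{dj/2}$. On the retained indices, $\prod_l2^{dj_l/2}\le2^{dK}\prod_l2^{-dj_l/2}$. Independence and Minkowski's inequality bound the standard deviation by

$$w(\tilde v)\,2^{dK}\exp\Big(C\lambda+C\lambda\sum_{j\ge1}2^{-dj/2}\Big).\qquad\blacksquare$$

**Proof of Theorem 1.** We first bound the smoothing error and verify (A.1). We then estimate the characteristic function of $H(Z)$ and recover $\tau$ from its phase.

*Smoothing error.* We claim that

$$\|T_j\gamma-\Gamma\|_\infty\le CA2^{-rj},\qquad\|T_j\gamma-\Gamma\|_1\le C\alpha A2^{-rj}. \tag{A.2}$$

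The first bound holds because the projections are bounded in supremum norm and reproduce Taylor polynomials. When $N\le N_n$, this argument is applied in $t$ to the cell averages of $\gamma$. In that case both functions vanish outside the exceptional cells, which gives the second bound.

Now let $N>N_n$ and write $A_j=A2^{-rj}$. For a box $Q$ of the partition defining $P_j$, let $\pi_Q$ be the fraction of $Q$ on which $\gamma\ne0$. We use the following inequality of Brudnyi and Ganzburg (1973). A polynomial bounded by one on half the volume of a box is bounded on the whole box by a constant depending only on its degree and the dimension.

If $\pi_Q\le\frac12$, apply this to the Taylor polynomial of $\gamma$. It gives $|\gamma|\le CA_j$ on $Q$. The kernel of $P_j$ is bounded by $C/|Q|$, so $|P_j\gamma|\le CA_j\pi_Q$ there. At points where $\gamma\ne0$, and on boxes with $\pi_Q>\frac12$, use $|P_j\gamma-\gamma|\le CA_j$. In every case,

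$$|P_j\gamma-\gamma|\le CA_j\big(\pi_Q+\mathbf 1\{\gamma\ne0\}\big)\quad\text{on }Q.$$

Integrate over $z$ at $t=x_1$ and at $t=0$. Each of the two terms in parentheses integrates to at most $\alpha$, which proves (A.2).

*Verification of (A.1).* Put $\alpha_0=M^{-\beta}$ and $\eta=(1-2\beta)/4>0$. Then $\alpha_0A\asymp(L/n)^\beta$. Under A(d), either $b_n=0$ or $r/d>\beta$. Since $2^K\le4M^\kappa$, we can choose $\kappa$ so small that

$$2^{(d+r)K}\le CM^\eta,\qquad b_n\le\alpha_0A2^{-rK}. \tag{A.3}$$

Lemma 1 and the relation $ML/(nh)\asymp A^2$ give

$$\operatorname{var}T_jW_l(z)\le CA^22^{dj},\qquad\operatorname{var}\int T_jW_0\,dz\le CA^22^j/M. \tag{A.4}$$

By Chebyshev's inequality, all the integrals $\int T_jW_0\,dz$, $j\le K$, are within $\alpha_0A2^{-rK}$ of their means, except with probability

$$C2^{(2r+1)K}M^{-4\eta}\le CM^{-2\eta}.$$

Condition on such a value of $W_0$, and let $v_j$ be the conditional mean of $V_{jl}$ for $l\ge1$. Because $T_jg=0$ and $T_jm_1$ is constant in $z$,

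$$v_j-H=(T_j\gamma-\Gamma)-\int(T_j\gamma-\Gamma)\,dz+O(\alpha_0A2^{-rK})$$

uniformly in $z$. By (A.2), the second condition in (A.1) holds, and

$$\int s\,dz\le C(\alpha+\alpha_0). \tag{A.5}$$

Each coefficient in Step 3 is within two standard deviations of its mean with probability at least $\frac34$. By Hoeffding's inequality, the median of $J$ copies fails to be so with probability at most $e^{-J/8}\le M^{-2}$. There are $O(M)$ coefficients. By (A.4), therefore, outside an event of probability $C/M$,

$$|\tilde\tau-\tau|\le\|\tilde v-H\|_\infty\le CA. \tag{A.6}$$

The first inequality holds because $H=\tau$ on more than half of the domain. Condition also on pilots $W_l$, $l>2J$, for which (A.6) holds. All of (A.1) is now satisfied.

*The characteristic function.* Let $\varphi(\omega)=\int e^{i\omega H}dz$. For $|\omega|\le\Omega$, Lemma 2 applies with $w=1$. The contributions of the $M$ cells to $\hat\varphi$ are conditionally independent. With (A.5), this gives

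$$E|\hat\varphi(\omega)-\varphi(\omega)|\le Ce^{C_2\lambda}\big\{(\alpha+\alpha_0)2^{-rK/2}+e^{-J}+2^{dK}M^{-1/2}\big\}.$$

We have $e^{-J}\le M^{-1/2}=\alpha_0M^{-2\eta}$, so by (A.3) the first term in braces dominates. Recall that $\lambda=\kappa'K$, and choose $\kappa'$ so that $e^{C_2\lambda}\le2^{rK/4}$. Markov's inequality yields

$$\max_{k\le K^2}|\hat\varphi(\omega_k)-\varphi(\omega_k)|\le(\alpha+\alpha_0)2^{-rK/8}, \tag{A.7}$$

except with probability $CK^22^{-rK/8}\le CM^{-c}$.

*The phase.* The number $\varphi(\omega)e^{-i\omega\tau}$ lies in the disk with center $1-\alpha$ and radius $\alpha$. Suppose that (A.7) holds and that $M$ exceeds a constant depending on $\bar\alpha$. Then $\zeta_k\ne0$ and

$$\zeta_k=|\zeta_k|\exp\{i\omega_k(\tau-\tilde\tau)+ia_k\},\qquad|a_k|\le\arcsin\frac{\alpha+(\alpha+\alpha_0)2^{-rK/8}}{1-\alpha},$$

with $a_0=0$. In particular, $|a_k|\le\pi/2-c$ and $|a_k|\le C(\alpha+\alpha_0)$.

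By (A.6), $|(\omega_k-\omega_{k-1})(\tau-\tilde\tau)|\le C/K$. For $M$ large enough, successive phases therefore differ by less than $\pi$, and the sum in (5) telescopes. It follows that

$$|\hat\tau-\tau|=|a_{K^2}|/\Omega\le C(\alpha+\alpha_0)A/L\le CR_n(\alpha,N), \tag{A.8}$$

with total failure probability at most $CM^{-c}$.

Choose $M_0$ so that this argument applies, with failure probability below $\delta/3$, whenever $M\ge M_0$. For $M<M_0$, the numbers $J$ and $K$ are bounded and $A\asymp n^{-\beta}$. Then (A.2)–(A.4) and Chebyshev's inequality give $\|\tilde v-H\|_\infty=O_p(A)$. Moreover, $|\hat\tau-\tilde\tau|\le\pi K^2/\Omega=O(A)$ always holds. So (A.8) holds with the required probability after $C$ is enlarged.

Finally, Lemma 1 shows that $\hat\mu$ estimates $\theta-\tau$ with bias $O(n^{-\beta}+b_n)=O(n^{-\beta})$ and variance $O(n^{-2\beta})$. This proves (6). ■

**Proof of Corollary 1.** Consider the candidates $1,2^p,\dots,N_n,\infty$, and replace a true $N>N_n$ by $\infty$. Let $\bar R(N)=\max_{N'\le N}R_n(\alpha,N')$, which is at most a constant times $R_n(\alpha,N)$.

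The failure probabilities in (A.8) are summable over powers of $2^p$, and $\hat\mu$ is common to all the candidates. Hence, for a suitable $C$ and with probability at least $1-\delta$, we have $|\hat\theta_{N'}-\theta|\le C\bar R(N')$ for every candidate $N'\ge N$.

Let $\hat N$ be the smallest candidate such that $|\hat\theta_{\hat N}-\hat\theta_{N'}|\le2C\bar R(N')$ for all candidates $N'\ge\hat N$. On the preceding event $N$ qualifies. Thus $\hat N\le N$ and $|\hat\theta_{\hat N}-\theta|\le3C\bar R(N)$. ■

**LEMMA 3.** *Let $X$ be uniform, let the errors be independent standard normal, and let $m=\sum_{j=1}^{M'}\xi_j\psi_j$. Suppose that $|\psi_j|\le A\le1$ and that each $\psi_j$ is supported on a set of measure at most $v$. Draw the $\xi_j$ independently from $\nu_+$, or independently from $\nu_-$, where these distributions on $[-1,1]$ share their first $k$ moments. The total variation distance between the two resulting laws of the sample is at most*

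$$M'2^{-k/2}\exp(2nvA^2).$$

**Proof.** Change the distribution of one $\xi_j$ at a time. Given the covariates and the other coefficients, a sufficient statistic is distributed as $N(\xi_jS,1)$, where $S^2=\sum_i\psi_j^2(X_i)$. Let $f_\pm$ be its two mixture densities and $f_0$ the standard normal density. Then

$$\|f_+-f_-\|_1^2\le\int\frac{(f_+-f_-)^2}{f_0}=\sum_{l>k}\frac{S^{2l}}{l!}\Big\{\int y^l\,d(\nu_+-\nu_-)\Big\}^2\le4\cdot2^{-k}e^{2S^2}.$$

Each change therefore costs at most $2^{-k/2}Ee^{S^2}$. Finally, $Ee^{S^2}\le\{1+v(e^{A^2}-1)\}^n\le\exp(2nvA^2)$. ■

**Proof of Theorem 2.** It suffices to treat the two terms of $R_n$ separately. Let $\chi$ be smooth and supported in $[-1,1]$, with $0\le\chi\le1=\chi(0)$.

For the first term, take $m=\pm ch_0^r\chi((t-x_1)/h_0)$ with $h_0=n^{-1/(2r+1)}$. The Kullback–Leibler divergence is $O(c^2)$. For small $c$, the two-point argument gives the lower bound of order $n^{-\beta}$.

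For the second term, let $\alpha>0$. We may work in $\mathcal P(\alpha,M)\subset\mathcal P(\alpha,N)$. Put $k=\lceil C_3L\rceil$ and $y_0=c_2\alpha/k\le\frac12$, with constants to be chosen.

Bernstein's polynomial inequality states that $|F'(y)|\le k(1-y^2)^{-1/2}\sup_{[-1,1]}|F|$ for $F$ of degree at most $k$. The functional $F\mapsto F(y_0)-F(-y_0)$ thus has norm at most $4ky_0$ on these polynomials. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\sigma_+-\sigma_-$ on $[-1,1]$ of total mass at most $4ky_0$. It annihilates constants, so $\sigma_+$ and $\sigma_-$ have a common mass $w_0\le2ky_0$. The distributions

$$\nu_+=\frac{\delta_{y_0}+\sigma_-}{1+w_0},\qquad\nu_-=\frac{\delta_{-y_0}+\sigma_+}{1+w_0}$$

share their first $k$ moments. Each puts mass at most $2c_2\alpha$ away from its atom at $\pm y_0$.

Let $\phi_0\ge0$ be smooth, vanish outside $(-1,1)^p$, and satisfy $\sum_{j\in\mathbb Z^p}\phi_0(\cdot-j)=1$. Set

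$$m(t,z)=c_1A\,\chi\Big(\frac{t-x_1}{h}\Big)\sum_j\xi_j\,\phi_0(z/\rho-j).$$

There are at most $2^pM$ relevant indices, and each affects at most $2^p$ cells. Under $\nu_\pm$, the decomposition (1) holds with $g=0$,

$$m_1(t)=\pm c_1Ay_0\,\chi\Big(\frac{t-x_1}{h}\Big),\qquad\gamma(t,z)=c_1A\,\chi\Big(\frac{t-x_1}{h}\Big)\sum_j(\xi_j\mp y_0)\phi_0(z/\rho-j).$$

Both functions vanish at $t=0$ for large $n$. They belong to $\mathcal H$ for small $c_1\le1$, because $A=h^r$ and $h=O(\rho)$.

The expected number of exceptional cells is at most $2\cdot4^pc_2\alpha M$. For small $c_2$, Markov's inequality shows that each prior gives probability at least $\frac{15}{16}$ to $\mathcal P(\alpha,M)$.

Apply Lemma 3 with $v=Ch/M$, so that $nvA^2\le CL$. For large $C_3$, the total variation distance is at most $\frac18$. The two error probabilities of any test between the priors then sum to at least $\frac78$.

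Suppose that an estimator had error less than $c_1Ay_0$ with probability above $\frac34$ throughout the class. Its sign would be a test whose error probabilities sum to at most $2(\frac14+\frac1{16})<\frac78$, a contradiction. Since $Ay_0\asymp\alpha A/L$, the result follows. ■

**Proof of Theorem 3.** Let $H=m$ for the first norm and $H=m(x_1,\cdot)$ for the second. Take a dyadic $h\asymp(\log n/n)^{1/(2r+d)}$, and divide the domain of $H$ into $M$ cells of side $h$. Then $L=\log(2M)\asymp\log n$. Define $A,J,K,\Omega$ by (3). The claimed rate is of order $1/\Omega$.

*Upper bound.* Let $V_{jl}$ be the projection of $W_l$ onto piecewise polynomials on cubes of side $2^{-j}h$, evaluated at $t=x_1$ for the second norm. Form $\tilde v$ as in Step 3. Because $r/d>r/(2r+d)$, we have $b_n\le A2^{-rK}$ for small $\kappa$. Lemma 1 and the argument for (A.6) show that (A.1) holds everywhere with probability tending to one. Condition on such a $\tilde v$.

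Let $\Lambda$ have a smooth, real, even Fourier transform $\hat\Lambda$ that is supported in $[-\frac12,\frac12]$ and equals one near zero. Then $\int\Lambda=1$, and all the higher moments of $\Lambda$ vanish. Put $\Psi_1=|\cdot|^q*\Lambda$. The Taylor expansion of $u\mapsto|y-u|^q$ to degree $\lceil q\rceil-1$ has remainder at most $C|u|^q$, uniformly in $y$. Hence $|\Psi_1(y)-|y|^q|\le C$.

Each derivative of fixed order of $\omega^k\hat\Lambda(\omega)$ is bounded uniformly in $k$. It follows that $\int(1+|u|)^{q-1}|\Lambda^{(k)}(u)|\,du\le C$ for all $k$. Since $\Psi_1^{(k)}=(|\cdot|^q)'*\Lambda^{(k-1)}$, we obtain $|\Psi_1^{(k)}(y)|\le C(1+|y|)^{q-1}$ for $k\ge1$.

Thus $\Psi(y)=\Omega^{-q}\Psi_1(\Omega y)$ is within $C\Omega^{-q}$ of $|y|^q$. It satisfies the condition of Lemma 2 with

$$w(y)=C\Omega^{-1}(\Omega^{-1}+|y|)^{q-1}.$$

Let $U=\Omega^{-1}(\Omega^{-1}+\|H\|_q)^{q-1}$. We have $|\tilde v|\le|H|+CK/\Omega$. By Hölder's inequality, $\int_Sw(\tilde v)\le CK^{q-1}U|S|^{1/q}$ for every measurable set $S$. In particular,

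$$\sum_{\text{cells }Q}\Big(\int_Qw(\tilde v)\Big)^2\le CK^{2q-2}U^2M^{-1/q}.$$

Lemma 2 and independence across cells now give

$$E\Big|\int\hat\Psi-\int\Psi(H)\Big|\le CK^{q-1}Ue^{C_2\lambda}\big\{2^{-rK/2}+e^{-J}+2^{dK}M^{-1/(2q)}\big\}.$$

This is $o(U)$ when $\kappa$ and then $\kappa'$ are small.

Let $\hat b=(\int\hat\Psi)_+^{1/q}$ and $b=\|H\|_q$. Since $\Omega^{-q}\le U$, with probability tending to one,

$$|\hat b-b|\max(\hat b,b)^{q-1}\le|\hat b^q-b^q|\le CU.$$

If $\max(\hat b,b)>1/\Omega$, this implies $|\hat b-b|\le C/\Omega$. Otherwise that inequality is immediate.

*Lower bound.* Fix an integer $a$ with $2a>q+1$. For an integer $k\ge2$, define

$$F(y)=\Big\{\frac{\sin(ky/2)}{k\sin(y/2)}\Big\}^{2a},$$

a trigonometric polynomial of degree $a(k-1)$. For $|u|<\frac12$, consider the $(a+1)k$ points

$$y_l=\frac{2\pi(l+u)}{(a+1)k},\qquad l\in\mathbb Z,$$

that lie in $[-\pi,\pi)$. Let $\nu_u$ put mass proportional to $F(y_l)$ at $\sin y_l$.

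For $0\le j\le k$, the trigonometric polynomial $F(y)\sin^jy$ has degree less than $(a+1)k$. Its sum over the points therefore does not depend on $u$. So all the $\nu_u$ share their normalizing constant and their first $k$ moments.

We have $F(y_l)\le C(1+|l|)^{-2a}$ and $|k\sin y_l|\le C(1+|l|)$. By dominated convergence, as $k\to\infty$,

$$k^q\int|y|^qd\nu_u\to c_0\Phi(u),\qquad\Phi(u)=\sum_{l\in\mathbb Z}|l+u|^q\operatorname{sinc}^{2a}\Big(\frac{\pi(l+u)}{a+1}\Big),$$

where $\operatorname{sinc}y=(\sin y)/y$ and $c_0>0$ does not depend on $u$. The terms with $l\ne0$ sum to a function that is analytic near $u=0$. The term with $l=0$ is not analytic there, because $q$ is not an even integer. Hence $\Phi(u)\ne\Phi(0)$ for some $u$, which we now fix.

Let $m=\sum_{j=1}^M\xi_j\psi_j$. Here the $\psi_j$ are translates of a smooth bump of height $c_1A$ and width $h$, one for each cell, with disjoint supports. For the second norm they are centered at $t=x_1$. Then $m\in\mathcal H$ for small $c_1$.

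Draw the $\xi_j$ from $\nu_0$ or from $\nu_u$, with $k=\lceil C_3\log n\rceil$. For large $C_3$, Lemma 3 shows that the total variation distance between the two laws of the sample tends to zero. On the other hand,

$$\|H\|_q^q=cA^qM^{-1}\sum_j|\xi_j|^q,$$

and $M^{-1/2}=o(k^{-q})$. Thus $k\|H\|_q/A$ converges in probability to different constants under the two priors. The testing argument of Theorem 2 gives the lower bound $cA/k\asymp A/\log n$.

*White noise.* Suppose that we observe $dY=m\,dx+n^{-1/2}d\mathbb B$. Generate $I=3J+1$ further independent white noises $d\mathbb B_l$, with average $d\bar{\mathbb B}$, and set

$$W_l=dY+(I/n)^{1/2}(d\mathbb B_l-d\bar{\mathbb B}).$$

These are independent, have mean $m$, and have noise level $(I/n)^{1/2}$. They satisfy the conclusions of Lemma 1 with $b_n=0$. Lemma 3 holds with $S^2=n\int\psi_j^2\le nvA^2$. Both parts of the proof therefore apply unchanged. ■
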